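\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm,bottom=3cm,width=16.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\bV}{\mathbb V}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{Hard-core bosons, Szeg\H{o}'s theorem,\\ and the decay threshold for long-range random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long-range random walks of hard-core bosons near a domain wall have been studied under the assumption that the hopping parameters $a_k$ satisfy the hypotheses of the strong Szeg\H{o} limit theorem. We determine how far this assumption can be relaxed. We take square-summable $a_k$ with dispersion $\eps$ and consider open chains of length $2L\to\infty$ in real time. If $\arsinh\eps\notin H^{1/2}$, every correlation function between Young diagrams tends to zero in mean square on bounded time intervals. If $\arsinh\eps\in H^{1/2}$ and $\eps$ is bounded on one side, the correlation functions converge, up to a phase, to the matrix elements of a unitary group. For semibounded dispersions the sharp condition is therefore Szeg\H{o}'s condition on the \emph{logarithm} of the shifted dispersion. It holds for $a_k=1/k$, where the matrix integral formula, which describes fermions, gives zero. For $a_k=k^{-1}\exp(\log^\gamma(k+1))$ with $0<\gamma<1$, it holds exactly when $\gamma<1/2$. For $a_k=k^{-\alpha}$ with $1/2<\alpha<1$, the time-averaged return probability tends to zero but is at least $L^{-(1-\alpha)^2/4-o(1)}$.
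\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Background}

This paper concerns the thermodynamic limit of long-range random walk (LRRW) models, in which hard-core bosons hop by $k$ sites along a line with amplitude $a_k$. Configurations that are filled far to the left and empty far to the right are labelled by Young diagrams, and the empty diagram $\emptyset$ is the sharp domain wall. For nearest neighbour hopping, Bogoliubov \cite{bog} expressed the transition amplitudes as unitary matrix integrals over Schur polynomials. P\'erez-Garc\'ia and Tierz \cite{pgt} extended these integrals to general hopping, and Vleeshouwers and Gritsev \cite{vg} evaluated them in terms of power sums and border strips. The latter work relies on the strong Szeg\H{o} limit theorem and assumes that $a_k$ decays like a power faster than $1/k$. Its correlation functions all carry as a factor the return amplitude
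\begin{equation}\label{gauss}
\exp\Big(-t^2\sum_{k\ge1}k|a_k|^2\Big),
\end{equation}
see also \cite{viti}. This suggests that the decay assumption can hardly be improved, since for $a_k=1/k$ the expression \eqref{gauss} vanishes at every $t\neq0$.

However, the determinant behind these integrals describes fermions. It does not in general describe hard-core bosons that can jump over one another. For example, let only $a_1,a_2\in\mathbb R$ be non-zero. The bosonic hamiltonian, defined in \eqref{ham} below, maps $|\emptyset\rangle$ to $a_1|(1)\rangle+a_2|(2)\rangle+a_2|(1^2)\rangle$. Its third moment in $|\emptyset\rangle$ is thus $4a_1^2a_2$, whereas \eqref{gauss} has third moment zero. The decay threshold for the bosonic model has to be found by other means, and it turns out to be different.

The reason can be seen heuristically. A hop across the wall creates a particle and a hole. For $a_k=1/k$, each distance scale $2^j$ creates such pairs with an amplitude of order one. For fermions the energies of the particle and the hole cancel, so every scale is resonant. For bosons they add up to an energy of order $j$. Scale $j$ is then excited with probability of order $j^{-2}$, which is summable.

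The bosonic model is interacting, and the usual construction of infinite-volume spin dynamics \cite{br} requires $\sum|a_k|<\infty$. Return probabilities of interacting domain walls have been computed for the integrable XXZ chain \cite{stephan}. Non-summable couplings, which are realized with trapped ions, have been studied by spin-wave approximations \cite{ht}. They are known from numerics and perturbation theory to slow down the dynamics \cite{sbc}, and domain walls in long-range Ising chains can become quasi-localized \cite{lerose}. The closest rigorous work concerns bosons \emph{without} a hard core. Nam, Napi\'orkowski and Solovej \cite{nns} showed that a quadratic hamiltonian with one-body part $h$ and pairing part $k$ is unitarily diagonalizable when $h^{-1/2}kh^{-1/2}$ is a Hilbert--Schmidt strict contraction; see also Derezi\'nski \cite{der}. We are not aware of an earlier necessary and sufficient condition for the hard-core model, or of a construction of its domain wall dynamics at $a_k=1/k$.

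\subsection{Structure of the paper and main results}

Throughout, $a_{-k}=\overline{a_k}$, $a_0=0$ and $\sum|a_k|^2<\infty$. The dispersion is the real function $\eps(\theta)=\sum_k a_ke^{ik\theta}$. As in \cite{vg}, $\sigma_x^-$ creates a particle at $x$, and $|\emptyset\rangle$ has particles at the sites $x\le0$. On the open chain $\Lambda_L=\{-L+1,\dots,L\}$ we set
\begin{equation}\label{ham}
H_L=\sum_{x,y\in\Lambda_L}a_{x-y}\,\sigma_x^-\sigma_y^+,\qquad
F^L_{\lambda;\mu}(t)=\langle\lambda|e^{-itH_L}|\mu\rangle .
\end{equation}
The overall sign of $H_L$ is immaterial, since changing it reverses time. We regard $H_L$ as an operator on the Hilbert space spanned by all Young diagrams. The \emph{Szeg\H{o} class} $\cS=H^{1/2}(\mathbb T)$ consists of the real functions $g\in L^2$ with $\sum_{k\ge1}k|\hat g_k|^2<\infty$. Thus \eqref{gauss} is non-zero for $t\ne0$ exactly when $\eps\in\cS$. Our main result is the following.

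\begin{theorem}\label{main}
Let the hopping parameters be square summable.
\begin{enumerate}
\item[(i)] Suppose that $\arsinh\eps\in\cS$ and that $\eps$ is bounded above or bounded below. Then there are real numbers $E_L$ and a strongly continuous unitary group $U(t)$ such that $e^{-it(H_L-E_L)}\to U(t)$ strongly for every $t$. In particular, $e^{itE_L}F^L_{\lambda;\mu}(t)\to\langle\lambda|U(t)|\mu\rangle$.
\item[(ii)] Suppose that $\arsinh\eps\notin\cS$. Then $\int_{-T}^T|F^L_{\lambda;\mu}(t)|^2dt\to0$ for all $\lambda,\mu$ and all $T>0$.
\end{enumerate}
\end{theorem}

If $\eps$ is bounded below, we fix $c$ such that $\omega=c+\eps\ge1$. The functions $\arsinh\eps$ and $\log\omega$ differ by a bi-Lipschitz change of variable. In this case the theorem says
\begin{equation}\label{crit}
\boxed{\ \text{the thermodynamic limit is unitary if }\log\omega\in\cS,\text{ and zero otherwise.}\ }
\end{equation}
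The second alternative is a dynamical form of Anderson's orthogonality catastrophe \cite{anderson}. For regular positive hopping, the criterion can be read off from the hamiltonian.

\begin{corollary}\label{regular}
Let $a_k=\ell(k)/k$ for $k\ge1$, where $\ell\in C^2[1,\infty)$ is positive and both $x\ell'(x)$ and $x^2\ell''(x)$ are $o(\ell(x))$. Then part (i) of Theorem \ref{main} applies if
\begin{equation}\label{series}
\sum_{k\ge1}\frac{k\,a_k^2}{(a_1+\dots+a_k)^2}<\infty ,
\end{equation}
and part (ii) applies otherwise. Condition \eqref{series} holds for $a_k=k^{-1}\log^\beta(k+1)$ with any real $\beta$. For $a_k=k^{-1}\exp(\log^\gamma(k+1))$ with $0<\gamma<1$, it holds if and only if $\gamma<1/2$.
\end{corollary}

Power laws slower than $1/k$ lie beyond the threshold, but the wall is lost very slowly as the chain grows.

\begin{theorem}\label{power}
Let $a_k=|k|^{-\alpha}$ with $1/2<\alpha<1$, and fix $T>0$. Then $\frac1T\int_0^T|F^L_{\emptyset;\emptyset}(t)|^2dt$ tends to zero, but is at least $L^{-(1-\alpha)^2/4-o(1)}$.
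\end{theorem}

Section \ref{secquad} compares the model with quadratic bosons and relates the latter to a ratio of Toeplitz determinants. The key step is a splitting of the number operator in section \ref{secsplit}, which prevents the hard-core interaction from flipping infinitely many spins in finite time. Section \ref{secapp} applies these results to LRRW models. It proves the two parts of Theorem \ref{main} in sections \ref{secexist} and \ref{secvanish}, Corollary \ref{regular} in section \ref{secreg}, and Theorem \ref{power} in section \ref{secpow}. Standard facts on Bogoliubov transformations, spectral measures and the Szeg\H{o} class are collected in the appendices. The letter $C$ denotes constants that do not depend on $L$.

\section{Quadratic bosons and Toeplitz determinants}\label{secquad}

\subsection{Removing the hard-core constraint}

Let $\cF$ be the bosonic Fock space over $\ell^2(\mathbb Z)$, with annihilation operators $b_x$, occupation numbers $n_x$ and $N=\sum n_x$. Let $\cF_L$ be the subspace with no bosons outside $\Lambda_L$, and let $P$ project onto the states with all $n_x\le1$. We read $n_x=1$ as saying that the spin at $x$ is flipped relative to $|\emptyset\rangle$. Then $|\emptyset\rangle$ is the Fock vacuum, and the Young diagrams span the subspace of $P\cF$ with equally many flips on the two sides of the wall. We work on all of $P\cF$.

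Put $\beta_x=b_x$ and $J_x=1$ for $x\ge1$, and $\beta_x=b_x^*$ and $J_x=-1$ for $x\le0$. With $J=\operatorname{diag}(J_x)$ we have $[\beta_x,\beta_y^*]=J_{xy}$. For a hermitian matrix $A$, define the normal ordered operator
\[
Q(A)=\sum_{x,y}A_{xy}:\!\beta_x^*\beta_y\!:\,,
\]
so that $Q(1)=N$. Let $\eps_L$ be the matrix with entries $a_{x-y}$ for $x,y\in\Lambda_L$ and zero elsewhere. Then $H_L=PQ(\eps_L)P$. The effect of the hard core is measured by $R_L=(1-P)Q(\eps_L)P$, since
\begin{equation}\label{inter}
H_LP=Q(\eps_L)P-R_L=PQ(\eps_L)-R_L^* .
\end{equation}

For $\psi\in P\cF$, decompose $R_L\psi$ into orthogonal components according to the set of doubly occupied sites. The component belonging to a single site $x$ is $b_x^*P\phi_xn_x\psi$. Here $\phi_x=\sum_{y\in\Lambda_L}a_{x-y}\beta_y$ if $x\ge1$, and $\phi_x$ is the adjoint of this sum if $x\le0$. With $\|a\|^2=\sum_{k\in\mathbb Z}|a_k|^2$, we have
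\begin{equation}\label{field}
\|\phi_x\chi\|,\ \|\phi_x^*\chi\|\le\sqrt2\,\|a\|\,\|(N+1)^{1/2}\chi\|
\end{equation}
for any vector $\chi$. These components therefore contribute at most $4\|a\|^2\avg{N(N+1)}$ to $\|R_L\psi\|^2$. The component belonging to two sites $y\le0<x$ is $a_{x-y}b_x^*b_y^*n_xn_y\psi$, and such components contribute at most $\|a\|^2\avg{N^2}$. Hence
\begin{equation}\label{defect}
\boxed{\ \|R_L\psi\|\le3\|a\|\,\|(N+1)\psi\| .\ }
\end{equation}

Let $\cF_\pm$ be the Hilbert spaces with norms $\|(N+1)^{\pm1/2}\psi\|$. Since $R_L$ changes $N$ by $0$ or $2$, the adjoint $R_L^*$ obeys \eqref{defect} with a different constant, and both operators are uniformly bounded from $\cF_+$ to $\cF_-$. Both converge as $L\to\infty$ on each vector of the occupation number basis, because $a\in\ell^2$. They thus converge strongly as maps from $\cF_+$ to $\cF_-$.

\subsection{Diagonalization and a ratio of Toeplitz determinants}\label{secdiag}

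In sections \ref{secdiag}--\ref{secsplit} we assume that $\omega=c+\eps\ge1$, and we put $\omega_L=c+\eps_L\ge1$. On $\Lambda_L$ this is the Toeplitz matrix of $\omega$, and we write $\omega_{\pm\pm}$ for its $L\times L$ blocks. Let $\tanh\rho_1\ge\dots\ge\tanh\rho_L$ be the singular values of $\omega_{++}^{-1/2}\omega_{+-}\omega_{--}^{-1/2}$. The eigenvalues of $\omega_L$ relative to $J\omega_LJ$ on $\Lambda_L$ are then $e^{\pm2\rho_i}$. Writing $D_n$ for the $n\times n$ Toeplitz determinant, we have
\begin{equation}\label{IL}
I_L:=\log\frac{D_L(\omega)^2}{D_{2L}(\omega)}=2\sum_i\log\cosh\rho_i .
\end{equation}
This quantity is familiar from the prediction theory of Gaussian sequences \cite{ir}.

We use the positive diagonalization of \cite[Theorem 2.3]{der}. Let $G=G_L$ be the unique positive solution of $G(J\omega_LJ)G=\omega_L$. It equals $1$ outside $\Lambda_L$. Since $JG^{-1}J$ solves the same equation, $JGJ=G^{-1}$. It follows that
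\[
\Omega=\Omega_L=G^{-1/2}\omega_LG^{-1/2}
\]
commutes with $J$, and that $J\omega_L=G^{-1/2}J\Omega\,G^{1/2}$. As $\|(J\omega_L)^{-1}\|\le1$, we get $\Omega\ge1$. The matrix $\frac i2J\log G$ is hermitian, and the unitary $\bV_L=\exp\big(iQ(\frac i2J\log G)\big)$ satisfies $\bV_L\beta\bV_L^*=G^{1/2}\beta$, see appendix \ref{appbog}. Consequently
\begin{equation}\label{diag}
Q(\eps_L)+cN=\cE_L+E_L,\qquad \cE_L=\bV_LQ(\Omega)\bV_L^*\ \ge\ \tilde N_L:=\bV_LN\bV_L^* ,
\end{equation}
for a real constant $E_L$. This is the constant in Theorem \ref{main}. Note that $\cE_L$ commutes with $\tilde N_L$.

Let $e^{\pm2r_i}$, with $r_1\ge\dots\ge r_L\ge0$, be the eigenvalues of $G$ on $\Lambda_L$. Compress the equation defining $G$ to the span $V$ of its top $k$ eigenvectors and take determinants. By the min-max principle,
\[
\prod_{i\le k}e^{4r_i}=\frac{\det\omega_L|_V}{\det (J\omega_LJ)|_V}\le\prod_{i\le k}e^{2\rho_i},
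\]
which is a case of the Ando--Hiai majorization \cite{ah}. Hence $\sum f(2r_i)\le\sum f(\rho_i)$ for every increasing convex $f$. Using $\cosh^2r\le\cosh2r$ and \eqref{squeeze}, we obtain
\begin{equation}\label{overlap}
\boxed{\ |\langle\emptyset|\bV_L|\emptyset\rangle|^2\ge e^{-I_L/2},\qquad
\nu_L:=\sum_i\sinh^2r_i\le C(\rho_1)\,I_L ,\ }
\end{equation}
where $C(\rho_1)$ stays bounded when $\rho_1$ does.

\subsection{The limit of the quadratic dynamics}\label{seclim}

Here and in section \ref{secsplit} we also assume that $\log\omega\in\cS$. By the strong Szeg\H{o} limit theorem \eqref{szego}, $I_L$ converges. Therefore $\sum\rho_i^2$, $\|G^{\pm1}\|$, $\|\log G\|_\HS$ and $\nu_L$ are bounded in $L$, in line with the criterion of \cite{nns}. We have $\tilde N_L=Q(G)+2\nu_L$ and $\bV_L^*N\bV_L=Q(G^{-1})+2\nu_L$. The estimate \eqref{Qbound} and operator monotonicity of the square root give, uniformly in $L$,
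\begin{equation}\label{compare}
\|(N+1)^s\psi\|\asymp\|(\tilde N_L+1)^s\psi\|,\qquad s=\tfrac12,\,1 .
\end{equation}

We now show that $G_L$ converges in Hilbert--Schmidt norm. For a matrix $X$ supported on $\Lambda_L$, put
\[
\|X\|_L=\|\omega_L^{-1/2}X\omega_L^{-1/2}\|_\HS=\|\Omega^{-1/2}G^{-1/2}XG^{-1/2}\Omega^{-1/2}\|_\HS .
\]
The two expressions agree because $\omega_L^{1/2}G^{-1/2}\Omega^{-1/2}$ is unitary. Let $B_L=[\omega_L,J]$ and $M=\omega_L^{1/2}J\omega_L^{-1/2}$. Then $M^2=1$, and $M^*M$ has eigenvalues $e^{\pm2\rho_i}$ on $\Lambda_L$. So $\|B_L\|_L=\|M-M^*\|_\HS=\|(1-M^*M)M\|_\HS\le C$. Moreover,
\[
G^{-1/2}B_LG^{-1/2}=\Omega JG^{-1}-G^{-1}J\Omega .
\]
In a joint orthonormal eigenbasis of $\Omega$ and $J$ this reads
\begin{equation}\label{K}
(J_i\Omega_i-J_j\Omega_j)(G^{-1})_{ij}=\sqrt{\Omega_i\Omega_j}\,K_{ij},\qquad\|K\|_\HS=\|B_L\|_L\le C .
\end{equation}

Define
\[
Z_L(s)=(\omega_L+isJ)^{-1}=G^{-1/2}(\Omega+isJ)^{-1}G^{-1/2},\qquad
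\Phi_L(X)=\frac1\pi\int_{\mathbb R}Z_L(s)XZ_L(s)\,ds .
\]
The integral $\frac1\pi\int(\Omega_i+isJ_i)^{-1}(\Omega_j+isJ_j)^{-1}ds$ vanishes if $J_i=J_j$. Otherwise it equals $2/(\Omega_i+\Omega_j)\le(\Omega_i\Omega_j)^{-1/2}$. The off-diagonal part of $G^{-1}$ is $(G^{-1}-G)/2$, so we find
\begin{equation}\label{Phi}
\|\Phi_L(X)\|_\HS\le C\|X\|_L,\qquad\Phi_L(B_L)=J(G^{-1}-G).
\end{equation}

Identify $\ell^2(\mathbb Z)$ with $L^2(\mathbb T)$ through $\delta_x\mapsto e^{ix\theta}$. For trigonometric polynomials $f$ we have $\omega_Lf\to\omega f$. The vectors $\omega f$ are dense, since an integrable function with vanishing Fourier coefficients is zero. Hence $\omega_L^{-1}\to\omega^{-1}$ strongly. It follows that
\[
Z_L(s)=\omega_L^{-1/2}\big(1+is\,\omega_L^{-1/2}J\omega_L^{-1/2}\big)^{-1}\omega_L^{-1/2}
\]
and its adjoint converge strongly. Also $\|Z_L(s)\|\le C(1+|s|)^{-1}$. By dominated convergence, $\Phi_L(X)$ converges in Hilbert--Schmidt norm for every fixed finitely supported $X$.

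The norm $\|X\|_L$ is the Hilbert--Schmidt norm of the form $\langle f,Xg\rangle$ on $\mathbb C^{\Lambda_L}$, viewed as a subspace of $L^2(\omega\,d\theta)$. These subspaces increase and have dense union, and $B_L$ is the restriction of the fixed matrix $[\eps,J]$. This matrix therefore defines a Hilbert--Schmidt form on $L^2(\omega\,d\theta)$. Since $\omega\ge1$, the Fourier coefficients are continuous functionals on that space. They separate points, so they span a dense subspace of the dual. For every $\eta>0$ there is thus a finitely supported $X$ with $\|B_L-X\|_L\le\eta$ for all large $L$. By \eqref{Phi}, $G_L-G_L^{-1}$ is Cauchy in Hilbert--Schmidt norm. So is $\log G_L=\arsinh\frac12(G_L-G_L^{-1})$, because $\arsinh$ is Lipschitz.

Consequently $\bV_L$ and $\bV_L^*$ converge strongly, see appendix \ref{appbog}. Further, $\Omega_L^{-1}=G_L^{1/2}\omega_L^{-1}G_L^{1/2}$ converges strongly to an injective operator. Thus $e^{-it\Omega_L}$ converges strongly to a unitary group, and so does its second quantization. We conclude that there is a self-adjoint $\cE\ge0$ with
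\begin{equation}\label{freelim}
\boxed{\ \cE_L\to\cE\ \text{ in the strong resolvent sense.}\ }
\end{equation}
By \eqref{compare} and duality, the operators $e^{-it\cE_L}$ are uniformly bounded on the domain of $N$ and on $\cF_\pm$. Their strong convergence on $\cF$ therefore implies strong convergence on $\cF_\pm$.

\subsection{Splitting the number operator}\label{secsplit}

We would like to bound $[\cE_L,N]$ by $\cE_L$. This is not possible uniformly in $L$ in general, because pairs of very high energy can be created from the ground state. We remove these pairs from $N$, in the spirit of Nelson's renormalization \cite{nelson}. The point is to remove only those pairs that carry more than half of the total energy, since the removed part is then a bounded operator.

We work on $\cF_L$ and write $\cE$ for $\cE_L$ in this subsection. Let $\tilde b_i$ annihilate the normal modes, with occupation numbers $\tilde n_i$, so that $\cE=\sum\Omega_i\tilde n_i$. Let $\cE_\pm$ be the contributions of the modes with $J_i=\pm1$. By \eqref{K},
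\[
N=N_0+X+X^*,\qquad X=\sum_{J_i=1,\ J_j=-1}z_{ij}\,\tilde b_i\tilde b_j,\qquad
|z_{ij}|=\frac{\sqrt{\Omega_i\Omega_j}}{e_{ij}}|K_{ij}|,\qquad e_{ij}=\Omega_i+\Omega_j .
\]
Here $N_0$ is a constant plus the second quantization of the diagonal blocks of $G^{-1}$. The diagonal blocks of \eqref{K} give $|\avg{[\cE,N_0]}|\le\|K\|_\HS\avg{\cE}$. Now set
\[
X_>=\sum z_{ij}\,\tilde b_i\tilde b_j\,\mathbf 1(\cE<2e_{ij}),\qquad X_<=X-X_>,\qquad Y_L=X_>+X_>^* .
\]
Below, inverse powers of $\cE$ act only on the complement of its ground state.

We use the Cauchy--Schwarz inequality and $\sum\Omega_i\Omega_j\tilde n_i\tilde n_j=\cE_+\cE_-\le\cE^2/4$. They give
\[
\|X_>\psi\|^2\le\|K\|_\HS^2\sum\frac{\Omega_i\Omega_j}{e_{ij}^2}\avg{\tilde n_i\tilde n_j\mathbf 1(\cE<2e_{ij})}
\le\|K\|_\HS^2\Big\langle\frac{4\cE_+\cE_-}{\cE^2}\Big\rangle\le\|K\|_\HS^2\|\psi\|^2 .
\]
Next, $[\cE,\tilde b_i\tilde b_j]=-e_{ij}\tilde b_i\tilde b_j$. In each term of $X_<$, at least half of the energy remains after the pair is annihilated. Hence
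\begin{align*}
|\avg{[\cE,X_<]}|&\le\|\cE^{1/2}\psi\|\sum|K_{ij}|\sqrt{\Omega_i\Omega_j}\,\big\|\cE^{-1/2}\tilde b_i\tilde b_j\mathbf 1(\cE\ge2e_{ij})\psi\big\|\\
&\le\|\cE^{1/2}\psi\|\,\|K\|_\HS\Big\langle\frac{2\cE_+\cE_-}{\cE}\Big\rangle^{1/2}\le\|K\|_\HS\avg{\cE}.
\end{align*}
These computations hold for finite combinations of eigenvectors of $\cE$. Since $N$ is $\cE$-bounded, the resulting inequality extends to the domain of $\cE$. Finally, $Y_L$ changes $\tilde N_L$ by $\pm2$, so \eqref{compare} shows that it is bounded on $\cF_+$ as well. We arrive at
\begin{equation}\label{split}
\boxed{\ \|Y_L\|+\|Y_L\|_{\cF_+\to\cF_+}\le C,\qquad
\big|\operatorname{Im}\langle(N-Y_L)\psi,\cE_L\psi\rangle\big|\le C\langle\psi,\cE_L\psi\rangle .\ }
\end{equation}

\subsection{A converse for the quadratic dynamics}\label{secconv}

We now assume only that $a\in\ell^2$. The quadratic evolution $e^{-itQ(\eps_L)}$ corresponds to the matrix $u(t)=e^{-itJ\eps_L}$ on $\Lambda_L$. Let $e^{\pm r_i(t)}$ be its singular values, and put $d_L(t)=(\sum_ir_i(t)^2)^{1/2}$. This function is continuous and even, and vanishes at $t=0$. It is subadditive by Horn's majorization for the singular values of a product \cite{bhatia}.

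Suppose that $\max_{[0,1]}d_L$ is bounded along a subsequence. Then $u(1)^*u(1)-1$ and $X_L=\int_0^1(u^*u-1)\,dt$ are bounded in Hilbert--Schmidt norm. Integrating $\frac d{dt}u^*u=i(\eps_LJu^*u-u^*uJ\eps_L)$ gives
\[
[\eps_L,J]=X_LJ\eps_L-\eps_LJX_L-i\big(u(1)^*u(1)-1\big).
\]
We take matrix elements and pass to weak limits, using $\eps_L\delta_y\to\eps\delta_y$ in norm. Hilbert--Schmidt operators have square-integrable kernels on $\mathbb T^2$. So there are $k_1,k_2,k_3\in L^2(\mathbb T^2)$ such that $k=k_1\eps(\phi)+\eps(\theta)k_2+k_3$ satisfies
\[
a_{x-y}(J_y-J_x)=\frac1{4\pi^2}\iint e^{-ix\theta}k(\theta,\phi)e^{iy\phi}\,d\theta\,d\phi\qquad\text{for all }x,y .
\]
Shifting $(x,y)$ to $(x+1,y+1)$ changes the left side by $2a_{x-y}(\delta_{y0}-\delta_{x0})$. By uniqueness of Fourier coefficients in $L^1$,
\[
(e^{i(\phi-\theta)}-1)\,k(\theta,\phi)=2\big(\eps(\theta)-\eps(\phi)\big)
\]
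almost everywhere. Moreover, $k/(1+|\eps(\theta)|+|\eps(\phi)|)$ is square integrable. For real $v,w$ we have
\[
\min(1,|\arsinh v-\arsinh w|)\le C\frac{|v-w|}{1+|v|+|w|} .
\]
Hence $g=\arsinh\eps$ satisfies the truncated condition \eqref{trunc} of appendix \ref{appszego}, which implies $g\in\cS$. We have shown that
\begin{equation}\label{unbounded}
\boxed{\ \arsinh\eps\notin\cS\quad\Longrightarrow\quad\max_{0\le t\le1}d_L(t)\to\infty .\ }
\end{equation}

\section{Applying the quadratic theory to long-range random walks}\label{secapp}

\subsection{Existence of the thermodynamic limit}\label{secexist}

We prove Theorem \ref{main}(i). Replacing $a$ by $-a$ if necessary, we may assume that $\omega\ge1$ and $\log\omega\in\cS$. Let $W_L=cN+R_L+R_L^*$. These symmetric operators are uniformly bounded and strongly convergent as maps from $\cF_+$ to $\cF_-$. By \eqref{inter} and \eqref{diag},
\[
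(H_L-E_L)\psi=(\cE_L-W_L)\psi\qquad\text{for }\psi\in P\cF_L .
\]

\subsubsection{A bound on the number of flipped spins}

Let $\psi_t=e^{-itH_L}\psi$ with $\psi\in P\cF_L$ and $\|\psi\|\le1$, and write $\avg{\cdot}_t$ for expectations in $\psi_t$. We have $R_L^*\psi_t=0$, and $R_L\psi_t$ is orthogonal to both $\psi_t$ and $N\psi_t$. This has two consequences. First, conservation of energy says that $\avg{\cE_L}_t-c\avg N_t$ is constant. Second, $\langle N\psi_t,W_L\psi_t\rangle$ is real, so that
\[
\frac d{dt}\avg{N-Y_L}_t=2\operatorname{Im}\langle(N-Y_L)\psi_t,\cE_L\psi_t\rangle+2\operatorname{Im}\langle Y_L\psi_t,W_L\psi_t\rangle .
\]
The first term is controlled by \eqref{split}. The second is at most $C\|\psi_t\|_{\cF_+}^2$ in modulus, and $\|\psi_t\|_{\cF_+}^2\le C(1+\avg{\cE_L}_t)$ by \eqref{compare} and \eqref{diag}. Since $Y_L$ is bounded, we get for $t\ge0$
\[
\avg{\cE_L}_t-\avg{\cE_L}_0=c\big(\avg N_t-\avg N_0\big)\le C+C\int_0^t\big(1+\avg{\cE_L}_s\big)\,ds .
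\]
Negative times are treated in the same way. Gr\"onwall's inequality gives
\begin{equation}\label{apriori}
\boxed{\ \avg N_t\le Ce^{C|t|}\big(1+\avg{\cE_L}_0\big).\ }
\end{equation}

\subsubsection{Convergence of the time evolution}

A spin configuration $\psi$ need not have bounded energy $\avg{\cE_L}$, so we regularize it. Fix $\delta>0$. For $L$ so large that $\psi\in\cF_L$, put $\chi_L=(1+\delta\cE_L)^{-1}\psi$ and $\psi_L=P\chi_L$. Since $(1-P)\cE_LP=R_L$,
\[
\langle\psi_L,\cE_L\psi_L\rangle=\langle\cE_L\chi_L,P\chi_L\rangle-\langle\chi_L,R_L\chi_L\rangle\le C(1+1/\delta).
\]
By \eqref{freelim}, $\psi_L\to\psi^\delta:=P(1+\delta\cE)^{-1}\psi$. Also $\psi^\delta\to\psi$ as $\delta\to0$.

In the interaction picture, $\varphi_L(t)=e^{it\cE_L}e^{-it(H_L-E_L)}\psi_L$ solves
\[
\dot\varphi_L=iW_L(t)\varphi_L,\qquad W_L(t)=e^{it\cE_L}W_Le^{-it\cE_L}.
\]
By section \ref{seclim}, the maps $W_L(t):\cF_+\to\cF_-$ are uniformly bounded and converge strongly to a symmetric map $W(t)$. On bounded time intervals, \eqref{apriori} shows that the $\varphi_L$ are uniformly bounded in $\cF_+$, and hence uniformly Lipschitz in $\cF_-$. Every subsequence thus has a further subsequence that converges weakly in $\cF_+$ at all times. For $\xi\in\cF_+$ we may pass to the limit in
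\[
\langle\xi,\varphi_L(t)\rangle=\langle\xi,\psi_L\rangle+i\int_0^t\langle W_L(s)\xi,\varphi_L(s)\rangle\,ds .
\]
The limit $\varphi$ is locally bounded in $\cF_+$ and solves $\dot\varphi=iW(t)\varphi$ in $\cF_-$, with $\varphi(0)=\psi^\delta$.

We now use the Lions--Magenes lemma \cite[Ch.~III, Lemma 1.2]{temam}. It states that if $\varphi\in L^2_{\rm loc}(\cF_+)$ and $\dot\varphi\in L^2_{\rm loc}(\cF_-)$, then $\varphi$ is continuous in $\cF$ and $\frac d{dt}\|\varphi\|^2=2\operatorname{Re}\langle\varphi,\dot\varphi\rangle$. As $W(t)$ is symmetric, every such solution has constant norm. Applied to a difference of solutions, this gives uniqueness, so the whole sequence converges weakly. Further, $\|\varphi(t)\|=\|\psi^\delta\|=\lim\|\varphi_L(t)\|$, so it converges in norm.

Thus $e^{-it(H_L-E_L)}\psi^\delta$ converges to $e^{-it\cE}\varphi(t)$, which is continuous in $t$. The vectors $\psi^\delta$ span a dense subspace of $P\cF$, so $e^{-it(H_L-E_L)}$ converges strongly for every $t$. The limits are isometries obeying the group law, and hence form a strongly continuous unitary group. They preserve the span of the Young diagrams because each $H_L$ does. This proves Theorem \ref{main}(i).

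\subsection{Vanishing of the correlation functions}\label{secvanish}

We prove Theorem \ref{main}(ii). The idea is to compare the two models only over a very short time, in which the quadratic model already leaves the vacuum. Fix a large number $\kappa$. By \eqref{unbounded}, for large $L$ there is a first time $T_L\in(0,1]$ with $d_L(T_L)=\kappa^2$. Subadditivity gives $\max_{[0,1]}d_L\le\kappa^2\lceil1/T_L\rceil$, so $T_L\to0$.

Let $A=\{t\in[0,T_L]:d_L(t)\le\kappa\}$. For each integer $0\le j\le\kappa/3$, choose $t_j\in[0,T_L]$ with $d_L(t_j)=3j\kappa$. On $t_j+A$ we have $|d_L-3j\kappa|\le\kappa$. These translates are therefore disjoint subsets of $[0,2T_L]$, and $|A|\le6T_L/\kappa$.

Put $\chi_t=e^{-itQ(\eps_L)}|\emptyset\rangle$. For $t\in[0,T_L]\setminus A$, equation \eqref{squeeze} and $\prod\cosh^2r_i\ge\sum r_i^2$ give $|\langle\emptyset|\chi_t\rangle|^2\le\kappa^{-2}$. It follows that
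\begin{equation}\label{freesmall}
\frac1{T_L}\int_0^{T_L}|\langle\emptyset|\chi_t\rangle|^2dt\le\frac7\kappa .
\end{equation}
Equation \eqref{squeeze} also gives $\|(N+1)\chi_t\|\le C_\kappa$ on $[0,T_L]$.

Let $O$ be the finite product of spin flips $\sigma_x^++\sigma_x^-$ with $O|\emptyset\rangle=|\mu\rangle$. It is unitary and changes $N$ by a bounded amount. Only the terms of $H_L$ that touch the flipped sites fail to commute with $O$, so \eqref{field} gives $\|[H_L,O]\psi\|\le C_\mu\|(N+1)^{1/2}\psi\|$. By \eqref{inter},
\[
(i\partial_t-H_L)\,OP\chi_t=OR_L^*\chi_t-[H_L,O]P\chi_t .
\]
On $[0,T_L]$ the right side has norm at most $C_{\kappa,\mu}$. Duhamel's formula then yields
\[
|F^L_{\mu;\mu}(t)-\langle\emptyset|\chi_t\rangle|\le C_{\kappa,\mu}T_L\to0,\qquad0\le t\le T_L .
\]

Let $m^L_\mu(h)$ be the largest mass that the spectral measure of $H_L$ in $|\mu\rangle$ gives to an interval of length $h$. For fixed $T$ and large $L$ we have $m^L_\mu(1/T)\le m^L_\mu(1/T_L)$. Hence \eqref{freesmall} and \eqref{conc1} give $\limsup_Lm^L_\mu(1/T)^2\le C/\kappa$, with an absolute constant $C$. Since $\kappa$ is arbitrary, $m_\mu^L(1/T)\to0$. By \eqref{conc2},
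\[
\int_{-T}^T|F^L_{\lambda;\mu}(t)|^2dt\le CT\,m^L_\mu(1/T)\to0 .
\]
This proves Theorem \ref{main}(ii).

\subsection{Hopping parameters close to $1/k$}\label{secreg}

We prove Corollary \ref{regular}. The function $\ell$ is slowly varying, so $a\in\ell^2$. Write $\ell_k=\ell(k)$, $\ell_0=0$ and $\Delta_k=\ell_{k+1}-2\ell_k+\ell_{k-1}=o(\ell_k/k^2)$. As distributions, $\eps'=-2\sum_{k\ge1}\ell_k\sin k\theta$, and therefore
\[
(1-\cos\theta)\,\eps'(\theta)=\sum_{k\ge1}\Delta_k\sin k\theta .
\]
This series converges absolutely, so the even function $\eps$ is $C^1$ away from $\theta=0$.

Let $\theta\downarrow0$ and $n=\lfloor1/\theta\rfloor$. Summation by parts gives
\[
\sum_{k\le n}k\Delta_k=n(\ell_{n+1}-\ell_n)-\ell_n=-(1+o(1))\ell_n .
\]
By Karamata's theorem \cite{bgt}, the errors $\theta^3\sum_{k\le n}k^3|\Delta_k|$ and $\sum_{k>n}|\Delta_k|$ are $o(\theta\ell_n)$. Thus
\[
\eps'(\theta)=-(2+o(1))\,\frac{\ell(1/\theta)}\theta .
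\]
In particular $\eps$ is bounded below. Near zero we have $\omega(\theta)\asymp\Sigma(1/|\theta|)$, where $\Sigma(x)=1+\int_1^x\ell(y)\,dy/y$ is again slowly varying.

Put $h(s)=\log\omega(e^{-s})$. For $s$ beyond some $s_0$,
\[
h'(s)\asymp\eta(s):=\ell(e^s)/\Sigma(e^s),
\]
and $\eta(s)\asymp\eta(s')$ when $|s-s'|\le1$. Substituting $\theta=e^{-s}$ in \eqref{douglas} and using evenness, we see that $\log\omega\in\cS$ if and only if
\[
\int_{s_0}^\infty\!\!\int_{s_0}^\infty\frac{|h(s)-h(s')|^2}{\sinh^2\frac12(s-s')}\,ds\,ds'<\infty .
\]
By Cauchy--Schwarz, this integral is at most $C\int_{s_0}^\infty\eta^2$. The region $|s-s'|\le1$ gives a matching lower bound. Finally, $\int^\infty\eta^2<\infty$ is equivalent to \eqref{series}.

For $\ell=\log^\beta(x+1)$ we have $\eta(s)=O(1/s)$. For $\ell=\exp(\log^\gamma(x+1))$ we have $\eta(s)\asymp s^{\gamma-1}$, which is square integrable exactly when $\gamma<1/2$. This proves the corollary.

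The phases of the hopping parameters matter. If $a_k=i/k$ for $k\ge1$, then $\eps$ is a bounded sawtooth function outside $\cS$. All correlation functions then vanish in the sense of Theorem \ref{main}(ii), although $|a_k|$ is the same as for $a_k=1/k$.

\subsection{A lower bound for power laws}\label{secpow}

We prove Theorem \ref{power}. For $a_k=|k|^{-\alpha}$, the dispersion is a positive multiple of $|\theta|^{\alpha-1}$ plus a function analytic in $|\theta|<2\pi$. Thus $\omega=fv$, where
\[
f=|1-e^{i\theta}|^{-2\delta},\qquad\delta=(1-\alpha)/2,
\]
and $v$ is positive and continuous with $|v'|\le C|\theta|^{-\alpha}$. As $v'\in L^p$ for some $p>1$, we have $\log v\in\cS$. On the other hand $\log f\notin\cS$. So $\log\omega\notin\cS$, and the average tends to zero by Theorem \ref{main}(ii).

For the lower bound we first estimate $I_L$. Let $p^{-1}+q^{-1}=1$, with $p>1$ close to $1$. H\"older's inequality in the matrix integral \eqref{heine} gives
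\[
D_n(\omega)\le D_n(f^p)^{1/p}D_n(v^q)^{1/q},\qquad D_n(f^{1/p})\le D_n(\omega)^{1/p}D_n(v^{-q/p})^{1/q}.
\]
We apply \eqref{szego} to the powers of $v$ and \eqref{fh} to those of $f$, and then let $p\to1$. With $g=\log\omega$, this gives $D_n(\omega)=e^{n\hat g_0}n^{\delta^2+o(1)}$. Hence
\[
I_L=(\delta^2+o(1))\log L .
\]
The Riesz projection is bounded on $L^2(|\theta|^{\alpha-1}d\theta)$ \cite{hmw}. Therefore $J\omega_LJ\le C\omega_L$, which means that $\rho_1$ is bounded. By \eqref{overlap}, $\nu_L\le CI_L$.

Let $\chi=\bV_L|\emptyset\rangle$ be the ground state of $\cE_L$. By \eqref{inter} and \eqref{diag},
\[
(H_L-E_L)P\chi=-cPN\chi-R_L^*\chi .
\]
By \eqref{defect} and \eqref{squeeze}, this vector has norm at most $C(1+I_L)$. Using \eqref{overlap} and \eqref{conc3}, we get
\begin{align*}
e^{-I_L/4}\le|\langle\emptyset|P\chi\rangle|
&\le\big\|(H_L-E_L-i/T)^{-1}|\emptyset\rangle\big\|\,\big\|(H_L-E_L+i/T)P\chi\big\|\\
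&\le C_T\,m^L_\emptyset(1/T)^{1/2}(1+I_L).
\end{align*}
Together with \eqref{conc1}, this yields
\begin{equation}
\boxed{\ \frac1T\int_0^T|F^L_{\emptyset;\emptyset}(t)|^2dt\ \ge\ \frac{1}{C_T(1+I_L)^4}\,\frac{D_{2L}(\omega)}{D_L(\omega)^2}=L^{-(1-\alpha)^2/4-o(1)} ,\ }
\end{equation}
which completes the proof of Theorem \ref{power}.

\section{Conclusions}

We have asked how slowly the hopping parameters of an LRRW model may decay before its real-time correlation functions near a domain wall cease to have a non-zero thermodynamic limit. For square-summable hopping with semibounded dispersion, the answer is \eqref{crit}. Szeg\H{o}'s theorem still decides the question, but it must be applied to the symbol $c+\eps$ instead of the exponential weight $e^{-it\eps}$ of the matrix integrals in \cite{vg}. For bounded dispersions the two conditions agree. For regular positive hopping they differ, and the bosonic threshold lies near $a_k=k^{-1}e^{\sqrt{\log k}}$. The experimentally relevant case $a_k=1/k$ is on the convergent side.

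Some questions remain. For dispersions that are unbounded in both directions, we have proved that $\arsinh\eps\in\cS$ is necessary but not that it is sufficient, because \eqref{apriori} uses positivity of the energy. The vanishing in Theorem \ref{main}(ii) is in mean square over time, and we do not claim it at each fixed time. We do not expect the exponent in Theorem \ref{power} to be optimal. Finally, hopping that is not square summable, such as $a_k=k^{-\alpha}$ with $\alpha\le1/2$, is outside the reach of \eqref{defect}.

\appendix

\section{Bogoliubov transformations}\label{appbog}

We recall some standard facts, see e.g.\ \cite{der,nns}. If $A$ is hermitian and supported on $\Lambda_L$, then $e^{iQ(A)}\beta e^{-iQ(A)}=u\beta$ with $u=e^{-iJA}$. Since $u^*Ju=J$, the singular values of $u$ on $\Lambda_L$ have the form $e^{\pm r_1},\dots,e^{\pm r_L}$. After a unitary change of modes, each of the states $\chi=e^{\pm iQ(A)}|\emptyset\rangle$ is a product of two-mode squeezed states. In such a state, $N/2$ is a sum of independent geometric variables with means $\sinh^2r_i$. Hence
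\begin{equation}\label{squeeze}
|\langle\emptyset|\chi\rangle|^2=\prod_i\cosh^{-2}r_i,\qquad\|(N+1)\chi\|\le C\Big(1+\sum_i\sinh^2r_i\Big).
\end{equation}
For a bounded hermitian $A$ with Hilbert--Schmidt off-diagonal blocks,
\begin{equation}\label{Qbound}
\|Q(A)\psi\|\le C\big(\|A\|+\|[A,J]\|_\HS\big)\|(N+1)\psi\| .
\end{equation}
Vectors with a bounded number of bosons are then analytic for $Q(A)$ and form a core. Thus $A_L\to A$ in Hilbert--Schmidt norm implies $e^{\pm iQ(A_L)}\to e^{\pm iQ(A)}$ strongly.

\section{Spectral measures and time averages}

Let $H$ be self-adjoint, let $\psi,\xi$ be unit vectors, and put $m(h)=\sup_E\|\mathbf 1_{[E,E+h]}(H)\psi\|^2$. The following estimates, with absolute constants, are standard in quantum dynamics, cf.\ \cite{last}:
\begin{align}
m(1/T)^2&\le\frac CT\int_0^T|\langle\psi,e^{-itH}\psi\rangle|^2dt,\label{conc1}\\
\frac1T\int_{-T}^T|\langle\xi,e^{-itH}\psi\rangle|^2dt&\le C\,m(1/T),\label{conc2}\\
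\|(H-E\pm i/T)^{-1}\psi\|^2&\le CT^2m(1/T).\label{conc3}
\end{align}
For \eqref{conc1}, insert the weight $1-|t|/T$ on $[-T,T]$. Its Fourier transform is non-negative and is of order $T$ on $[-1/T,1/T]$. For the other two, partition $\mathbb R$ into intervals $\Delta$ of length $1/T$. Inserting the weight $e^{-t^2/T^2}$ bounds the left side of \eqref{conc2} by $C\sum_\Delta\|\mathbf 1_\Delta(H)\xi\|^2\|\mathbf 1_\Delta(H)\psi\|^2$. Summing $|x-E\pm i/T|^{-2}$ over the same intervals gives \eqref{conc3}.

\section{The Szeg\H{o} class and Toeplitz determinants}\label{appszego}

A real function $g$ belongs to $\cS$ if and only if
\begin{equation}\label{douglas}
\iint\frac{|g(\theta)-g(\phi)|^2}{|e^{i\theta}-e^{i\phi}|^2}\,d\theta\,d\phi<\infty .
\end{equation}
In particular, $\cS$ is preserved by composition with Lipschitz functions. It suffices to know the truncated condition
\begin{equation}\label{trunc}
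\iint\frac{\min(1,|g(\theta)-g(\phi)|)^2}{|e^{i\theta}-e^{i\phi}|^2}\,d\theta\,d\phi<\infty .
\end{equation}
Such statements are known in the theory of Sobolev liftings, see \cite{vs}. We deduce this one from two results in \cite{bbm}, valid on a bounded interval $I$. First, every $H^{1/2}$ map from $I$ to the unit circle equals $e^{ih}$ for some real $h\in H^{1/2}(I)$. Second, every integer-valued function in $H^{1/2}(I)$ is constant.

Extend $g$ periodically to $I=(0,4\pi)$. By \eqref{trunc}, $e^{ig}\in H^{1/2}(I)$, so $g=h+2\pi n$ with $h\in H^{1/2}(I)$ and $n$ integer valued. By \eqref{trunc} again, the indicator of each level set of $n$ lies in $H^{1/2}(I)$. So $n$ is constant and $g\in H^{1/2}(I)$. As $I$ covers two periods, $g\in\cS$.

The Toeplitz determinant of an integrable symbol $w$ is given by the Heine--Szeg\H{o} formula
\begin{equation}\label{heine}
D_n(w)=\int_{U(n)}\det w(U)\,dU .
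\end{equation}
We use the strong Szeg\H{o} limit theorem in Ibragimov's form \cite[Ch.~6]{simon}. If $w=e^g$ is integrable and $g\in\cS$, then
\begin{equation}\label{szego}
\lim_{n\to\infty}e^{-n\hat g_0}D_n(w)=\exp\sum_{k\ge1}k|\hat g_k|^2 .
\end{equation}
For $0<\delta<1/2$, Selberg's integral gives \cite{ks}
\begin{equation}\label{fh}
D_n\big(|1-e^{i\theta}|^{-2\delta}\big)=\prod_{j=1}^n\frac{\Gamma(j)\Gamma(j-2\delta)}{\Gamma(j-\delta)^2}\asymp n^{\delta^2}.
\end{equation}

\end{document}
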